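# Minimax Multi-Trigger Regret on Every Extensive-Form Game Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Extensive-Form Correlated Equilibria (EFCE) are learned by minimizing one of two regrets. In the *trigger regret*, a deviation reacts to one fixed recommendation. In the *1-EFCE regret*, it may react to any of a set of recommendations. Under full feedback, Bai, Jin, Mei, Song and Yu showed that Φ-Hedge has trigger regret $\widetilde O(\sqrt{\|\Pi\|_1T})$, where the policy norm $\|\Pi\|_1$ can be logarithmic in the size of the game. We determine how far this guarantee extends. For every game tree, every number $k$ of triggers and every $T$, the minimax regret is $\widetilde\Theta(\min\{T,\sqrt{W_kT}\})$. Here $W_k$ is the largest sum of the external-regret complexities of the subtrees opened by at most $k$ incomparable triggers. The formula holds under both full and bandit feedback. In particular, on every tree with $N$ leaves the 1-EFCE regret is $\widetilde\Omega(\min\{T,\sqrt{NT}\})$, even with full feedback and binary actions, so the two regrets can be exponentially far apart. The same construction determines the full-feedback linear-swap regret of every tree up to logarithmic factors.

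## 1 Introduction

In an Extensive-Form Correlated Equilibrium [3], a mediator reveals recommended actions one at a time, and no player gains by abandoning the recommendations. Such equilibria of an Extensive-Form Game (EFG) can be learned by uncoupled dynamics in which each player minimizes a suitable Φ-regret [4, 5, 7].

Two such regrets are in use. The *trigger regret* [4] considers a player who leaves upon receiving one particular recommendation. The *1-EFCE regret* [2] considers a player who may leave at any point, with a separate plan for each point of departure. They define the same exact equilibria, but only the second bounds a player's total incentive to deviate without a loss in the size of the game.

The known rates differ. Consider a game with $X$ information sets and $A$ actions, and suppress polynomial factors in its depth. Bai et al. [1] obtained trigger regret $\widetilde O(\sqrt{\|\Pi\|_1T})$ under full feedback and $\widetilde O(\sqrt{XAT})$ under bandit feedback. Song et al. [2] obtained 1-EFCE regret $\widetilde O(\sqrt{XAT})$ under full feedback, and $\widetilde O(XA^2/\varepsilon^2)$ episodes in bandit self-play. Bai et al. regard the second notion as "slightly stricter", and ask whether their approach extends to larger modification sets.

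The difference could be large. On a complete binary tree of depth $H$, we have $\|\Pi\|_1=H$ and $X=2^H-1$. To our knowledge, the best full-feedback lower bound on this tree was the $\Omega(\sqrt{HT})$ bound for external regret.

In this paper, we close this gap and find the rate of every intermediate notion, tree by tree. Our contributions are as follows.

- We prove a lower bound for the regret against $k$ simultaneous triggers (Section 3). It shows that the complexities of the triggers add, even when their subtrees overlap or can be avoided by the learner. We also show that the 1-EFCE regret is $\Omega(T/\log T)$ on every tree with at least $T^2$ leaves.
- We give upper bounds that match the first of these bounds up to logarithmic factors, with no dependence on the depth (Section 4). Under full feedback the algorithm is Φ-Hedge, which we implement efficiently for every $k$. Under bandit feedback it is a new balanced Online Mirror Descent (OMD) algorithm.
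- On every tree in the model of [1], we find that the minimax 1-EFCE regret is $\widetilde\Theta(\min\{T,\sqrt{XAT}\})$ under full feedback and $\widetilde\Theta(\min\{T,\sqrt{XA^2T}\})$ under bandit feedback (Section 4.3). Neither rate of [1] extends to this notion in general.
- As a further use of the construction, we determine the full-feedback linear-swap regret of every tree (Section 5).

### 1.1 Related work

**External regret in EFGs.** Under full feedback, the external regret of a given tree is governed by the logarithm of its number of deterministic policies. Fan et al. [8] proved this up to a logarithmic factor, and Soleymani et al. [9] up to a constant. Under bandit feedback, worst-case optimal rates were obtained using balanced policies [10] and balanced transitions [11]. Our bandit algorithm uses both, together with implicit exploration [21] and the idea from [1] of letting the exploration bonus depend on the trigger probabilities.

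**Swap regret.** With one information set, the 1-EFCE regret is the swap regret, and Lu et al. [16] give $\widetilde O(\sqrt{kT})$ regret against $k$ swaps. The lower bounds of Blum and Mansour [12] and Ito [13] switch off actions that are played too often, and we use a variant of this device. Dagan et al. [14] and Peng and Rubinstein [15] proved oblivious lower bounds by arranging time along a tree and skipping random subtrees. For example, [14] shows that $\exp(\Omega(\varepsilon^{-1/5}))$ rounds can be necessary. We borrow the skipping idea. Those proofs, and the EFG lower bound of [17], allow arbitrary swaps. A trigger is much weaker: it sends a whole subtree to a single policy, which must start at the same information set.

**Linear-swap regret.** Farina and Pipis [18] and Zhang et al. [19] obtained linear-swap regret $O(d^2\sqrt T)$ in EFGs of dimension $d$. Anagnostides et al. [20] improved the upper bounds for general convex sets and proved an $\Omega(d\sqrt T)$ lower bound for a particular set. Like ours, their hard instance combines losses that force the learner to move with losses that are noisy.

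## 2 Preliminaries

### 2.1 Φ-regret and Φ-Hedge

Let $\Pi$ be a compact convex set, and let $\Phi$ be a set of linear maps from $\Pi$ to itself. The Φ-regret of policies $\mu^t$ against losses $\ell^t$ is

$$\sup_{\phi\in\Phi}\sum_{t=1}^T\langle\mu^t-\phi\mu^t,\ell^t\rangle .$$

Given a finite list $\Phi_0$ of such maps, Φ-Hedge runs exponential weights on $\Phi_0$ and plays a fixed point of the weighted average $\phi^t$. If $\langle\mu,\ell^t\rangle\in[0,1]$ on $\Pi$, its regret against $\mathrm{conv}(\Phi_0)$ is at most

$$\sqrt{2T\log|\Phi_0|} \tag{1}$$

for a suitable learning rate $\eta$ [6; 1, Section 2.1]. Moreover [1, Section 3.1],

$$\phi^t=-\nabla F\Big(\eta\sum_{s<t}\ell^s(\mu^s)^\top\Big),\qquad F(M)=\log\sum_{\phi\in\Phi_0}e^{-\langle\phi,M\rangle}.$$

### 2.2 Game trees and multi-trigger regret

**Trees.** We view the game from one player's side. Its tree alternates between *sequences* and *information sets* (infosets), and its root is the sequence $\emptyset$. A sequence $\sigma$ has a set $\mathcal C(\sigma)$ of child infosets. An infoset $x$ has at least two actions, and action $a$ gives the child sequence $xa$.

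Let $\Sigma$ be the set of sequences and $\mathcal Z\subset\Sigma$ the set of leaves. We write $N=|\mathcal Z|\ge2$, so that $|\Sigma|\le2N-1$. We write $u\preceq u'$ if $u$ equals $u'$ or is an ancestor of it. For $\sigma=xa$ we put $x_\sigma=x$, and we put $x_\emptyset=\emptyset$. A tree is *layered* if each of its $X$ infosets has $A$ actions and every play has $H$ actions. This is the model of [1].

**Policies.** In sequence form, $\mu(\sigma)$ is the product of the action probabilities on the path to $\sigma$. If $x$ is an infoset or the root, $\Pi^x\subset\mathbb R^\Sigma$ denotes the policies of the subtree at $x$, extended by zero, and $\mathcal V^x$ denotes the deterministic ones. Let $\Pi=\Pi^\emptyset$.

**Protocol.** In round $t$ the learner chooses $\mu^t\in\Pi$. The adversary chooses a distribution over $\mathcal C(\sigma)$ at each non-leaf sequence, and a distribution of losses in $[0,1]$ at each leaf. It may use private randomness and the past rounds.

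Let $p^t(z)$ be the product of the transition probabilities on the path to the leaf $z$. Then $\sum_z\mu(z)p^t(z)=1$ for all $\mu\in\Pi$. The loss vector $\ell^t$ is supported on the leaves, and $\ell^t(z)$ is $p^t(z)$ times the mean loss at $z$. Under *full feedback* the learner sees $\ell^t$. Under *bandit feedback* it plays $\mu^t$ once and sees the leaf $z^t$ that it reaches and its loss $\zeta^t$.

In [1] a loss may occur at every step. Our lower bounds hold there unchanged, and our upper bounds hold after multiplication by $H$.

**Multi-trigger regret.** A *trigger set* is an antichain $S\subseteq\Sigma$. Given $v_\sigma\in\Pi^{x_\sigma}$ for each $\sigma\in S$, define

$$\phi_{S,v}=I+\sum_{\sigma\in S}\big(v_\sigma e_\sigma^\top-E_{\succeq\sigma}\big),$$

where $E_{\succeq\sigma}$ projects onto the coordinates $\succeq\sigma$. The modified player follows the recommendations until some $\sigma\in S$ is recommended, and then plays $v_\sigma$ from $x_\sigma$.

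**Definition** ($k$-trigger regret). For $1\le k\le N$, $\mathrm{Reg}^k(T)$ is the Φ-regret against all $\phi_{S,v}$ with $|S|\le k$. The minimax value of $\mathbb E[\mathrm{Reg}^k(T)]$ on a given tree is denoted by $\mathfrak R_k(T)$.

For $k=1$ this is the trigger regret with the root trigger included. Bai et al. omit that trigger and note that their bounds extend to it. For $k=N$ it is the 1-EFCE regret of [2]. There the player leaves only when actually disobeying, but this gives the same maps, since a departure can be postponed until $v_\sigma$ first disagrees with the recommendation.

**Complexity of a tree.** Let $N_u$ be the number of leaves below a node $u$. Let $w_u$ be the largest number of those leaves that are consistent with one deterministic policy. Thus $w_u$ equals $1$ at a leaf, the maximum over the children at an infoset, and the sum over the children at any other sequence. On layered trees, the norm used in [1] satisfies $w_\emptyset\le\|\Pi\|_1\le Hw_\emptyset$. Define

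$$c_\sigma=\begin{cases}w_{x_\sigma}&\text{under full feedback},\\ N_{x_\sigma}&\text{under bandit feedback},\end{cases}\qquad\quad W_k=\max_{\substack{S\text{ trigger set}\\|S|\le k}}\ \sum_{\sigma\in S}c_\sigma .$$

In our results, all implicit constants are universal, and tildes hide only powers of $\log N$.

## 3 Lower bounds for multi-trigger regret

### 3.1 Main results

**Theorem 1** (Lower bound on every tree). *For every tree, every $1\le k\le N$ and $T\ge1$, and either type of feedback,*

$$\mathfrak R_k(T)=\Omega\left(\min\left\{\frac{T}{\log^2(2k)},\ \frac{\sqrt{W_kT}}{\log^{9/2}(2k)}\right\}\right).$$

*Under full feedback the adversary can be taken to be oblivious.*

The leaves form a trigger set, so $W_N\ge N$ on every tree. For short horizons we obtain a sharper bound.

**Theorem 2** (Nearly linear regret). *For every tree and all $T,k$ with $T^2\le k\le N$, we have $\mathfrak R_k(T)=\Omega(T/\log(2T))$. This holds under full feedback against an oblivious adversary.*

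For example, take the complete binary tree of depth $\lceil1/\varepsilon\rceil$ with no observations, meaning that each sequence has at most one child. Average trigger regret $\varepsilon$ takes $O(\varepsilon^{-3})$ rounds by Theorem 5 below. Average 1-EFCE regret $\varepsilon$ takes $2^{\Omega(1/\varepsilon)}$ rounds by Theorem 2. The exponent is tight up to a factor $\log(1/\varepsilon)$, because $(\varepsilon^{-2}\log N)^{O(1/\varepsilon)}$ rounds suffice for swap regret over the $N$ leaves [14].

### 3.2 The hard instance

The regret of a trigger is weighted by how often the learner plays it. The main difficulty is therefore to make the learner play every trigger. We divide time into phases, one for each trigger, and mix two kinds of rounds. *Steering rounds* make the learner play the current trigger. *Test rounds* hide a good continuation for it.

Fix a trigger set $\{\sigma_1,\dots,\sigma_K\}$ with $K\le k$, a positive integer $c\le\min_ic_{\sigma_i}$, a phase length $n$, a probability $q\in(0,1)$ and a gap $\Delta\in(0,1/4]$. Set

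$$D=4\log_2(2K),\qquad \kappa=\frac q{2048D},\qquad \beta=\frac\Delta{16},\qquad m=1+\Big\lfloor\frac\kappa{2\Delta}\Big\rfloor .$$

**Key ingredient I: a schedule compatible with triggers.** Choose a leaf below each trigger (possibly the trigger itself) and call it a *marker*. Order the children of every node by nonincreasing number of markers below them. Relabel so that the markers $z_i\succeq\sigma_i$ appear in depth-first order. The indices of the markers below a node $u$ then form an interval $I(u)\subseteq[K]$.

**Lemma 3** (Hierarchy). *There is a binary tree $\mathcal H$ of intervals, with root $[K]$ and singleton leaves, in which each internal vertex $J$ splits into a left part $J^-$ and a right part $J^+$, such that:*

*(a) $\mathcal H$ has depth at most $4\log_2K$, and each vertex at depth $d$ has size at most $2^{-\lfloor d/4\rfloor}K$.*

*(b) Each $J^+$ is a disjoint union of nonempty intervals $I(u)$, $u\in\mathcal U(J)$, where $\mathcal U(J)$ is a set of nodes of the game tree satisfying $J^-\subseteq I(\mathrm{parent}(u))$.*

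Property (b) lets triggers redirect play from $J^+$ into $J^-$.

The adversary *flags* each internal vertex of $\mathcal H$ independently with probability $q$. An index is *kept* unless it lies in $J^+$ for some flagged $J$. The kept indices receive $n$ rounds each, in increasing order, until time runs out. If $Z$ indices are kept, this fills $\tau=\min\{T,nZ\}$ rounds, and any later rounds have zero loss. Let $i_t$ be the index of round $t\le\tau$. A fresh fair coin makes each such round a steering round or a test round.

**Steering rounds.** For $i\le j$, let $h(i,j)\le D$ be the height of the lowest vertex of $\mathcal H$ containing both $i$ and $j$. In a steering round with index $i$:

- Each transition moves toward the smallest marker of index at least $i$ below it. If there is none, it moves to a fixed child.
- The marker $z_j$ with $j\ge i$ has loss $\beta h(i,j)/(4D)$. Every other leaf has loss $\beta$.

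**Key ingredient II: signs that switch off before they are learned.** For each $i$, choose a set $U_i$ of $c$ *hot* leaves below $x=x_{\sigma_i}$. Under full feedback, choose them consistent with one policy in $\mathcal V^x$. Each $z\in U_i$ has an independent uniform sign $\theta_{i,z}\in\{\pm1\}$ and a counter $\chi_{i,z}$, initially zero. It is *active* while $|\chi_{i,z}|<m$. Let $n_u$ be the number of leaves of $U_i$ below $u$. In a test round with index $i$:

- The transitions on the path to $x$ lead toward $x$. At each non-leaf sequence $\sigma\succeq x$ with $n_\sigma>0$, the adversary independently draws the child $x'$ with probability $n_{x'}/n_\sigma$. All other transitions are fixed.
- Each active $z\in U_i$ gets an independent $\mathrm{Bernoulli}(1/2-\Delta\theta_{i,z})$ loss. Every other leaf has loss $1/2$.

The adversary makes these draws privately, and uses their outcomes as the deterministic transitions and losses of the round.

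Under full feedback, a hot leaf is *sampled* if it is consistent with the drawn transitions. Under bandit feedback, it is sampled if the learner reaches it. In both cases at most one hot leaf is sampled per round, and the losses of the others stay hidden. When an active leaf is sampled, its counter increases by one if its loss is $0$ and decreases by one otherwise.

**Proposition 4** (Regret on the hard instance). *If $64\Delta^2(n-1)\le c\kappa^2$, then every learner has $\mathbb E[\mathrm{Reg}^k(T)]\ge\Delta\kappa\,\mathbb E[\tau]$.*

**Overview of techniques.** A learner that plays past markers or unmarked leaves has external regret. A learner that plays future markers often plays ones that are later skipped, and Lemma 3(b) turns this into multi-trigger regret. A learner that plays the current marker fires the current trigger, and then loses to a continuation chosen from the hidden signs. The counters prevent the learner from exploiting the signs itself. Since the signs are fresh in each phase, the sets $U_i$ may overlap arbitrarily. The proofs are in Appendix A.

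## 4 Matching upper bounds

### 4.1 Efficient Φ-Hedge under full feedback

Let $\Phi_0^k$ be the list of maps $\phi_{S,v}$ with $|S|\le k$ and $v_\sigma\in\mathcal V^{x_\sigma}$, indexed by the pairs $(S,v)$.

**Theorem 5** (Full feedback). *Φ-Hedge on $\Phi_0^k$ has $\mathrm{Reg}^k(T)\le\sqrt{2W_kT\log(2N^2)}$. Each $\phi^t$ can be computed with $O(N^2)$ arithmetic operations and exponentials, and its fixed point by a linear program.*

The implementation (Appendix B.1) adds a recursion over trigger sets to the log-partition recursion of [1]. For $k=N$, it answers the implementation question of [1] for the 1-EFCE modifications.

### 4.2 Balanced OMD under bandit feedback

The balanced policy $\mu^\star$ plays $a$ at $x$ with probability $N_{xa}/N_x$. The balanced transitions $p^\star$ move from $\sigma$ to $x$ with probability $N_x/N_\sigma$. Write $\mu^\star_x(z)$ and $p^\star_x(z)$ for the respective products along the path from $x$ to $z$. Their product telescopes to $1/N_x$, so for all $v\in\Pi^x$,

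$$\sum_{z\succeq x}p^\star_x(z)v(z)=1,\qquad\sum_{z\succeq x}\frac{v(z)}{\mu^\star_x(z)}=N_x. \tag{2}$$

**Parametrization.** Let $\mathcal Y$ be the polytope of arrays $y_\sigma(z)=\lambda_\sigma v_\sigma(z)$, indexed by $\sigma\in\Sigma$ and leaves $z\succeq x_\sigma$, where

$$v_\sigma\in\Pi^{x_\sigma},\qquad\lambda_\sigma\ge0,\qquad\Lambda(z):=\sum_{\sigma\preceq z}\lambda_\sigma\le1\quad\text{for all }z\in\mathcal Z.$$

The map $\phi_y=I+\sum_\sigma\lambda_\sigma(v_\sigma e_\sigma^\top-E_{\succeq\sigma})$ has nonnegative entries and preserves the sequence-form constraints. It therefore has a fixed point in $\Pi$. We use the divergence

$$\mathrm{KL}^\star(y\|y')=\sum_{\sigma,z}\frac{1}{\mu^\star_{x_\sigma}(z)}\Big(y_\sigma(z)\log\frac{y_\sigma(z)}{y'_\sigma(z)}-y_\sigma(z)+y'_\sigma(z)\Big).$$

**Algorithm 1** (Balanced multi-trigger OMD). Set every entry of $\tilde y^1$ to $1/(2N^3)$. For $t=1,\dots,T$:

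1. Compute $y^t=\arg\min_{y\in\mathcal Y}\mathrm{KL}^\star(y\|\tilde y^t)$.
2. Play a fixed point $\mu^t$ of $\phi_{y^t}$, and observe $(z^t,\zeta^t)$.
3. Form the bonus and the loss estimator
$$b^t(z)=\max_{\sigma:\,x_\sigma\preceq z}\mu^t(\sigma)\mu^\star_{x_\sigma}(z),\qquad\hat\ell^t(z)=\frac{\zeta^t\,\mathbf 1\{z=z^t\}}{\mu^t(z)+\eta b^t(z)}.$$
4. Set $g^t_\sigma(z)=\mu^t(\sigma)\hat\ell^t(z)-p^\star_{x_\sigma}(z)\,\zeta^t\,\mathbf 1\{\sigma\preceq z^t\}$.
5. Update $\tilde y^{t+1}_\sigma(z)=y^t_\sigma(z)\exp\big(-\eta\,\mu^\star_{x_\sigma}(z)\,g^t_\sigma(z)\big)$.

**Theorem 6** (Bandit feedback). *Run Algorithm 1 with $\eta=\min\{1,\sqrt{W_k/T}\}$. For every adaptive adversary and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathrm{Reg}^k(T)\le9\iota\sqrt{W_kT},\qquad\text{where }\iota=\log(4N^2/\delta).$$

The proof is in Appendix B.2. The bound does not involve the depth because $b^t$ is dominated by a sum of $O(\log N)$ policies.

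### 4.3 The minimax rate

**Corollary 7.** *For every tree, every $k$ and $T$, and either type of feedback,*

$$\mathfrak R_k(T)=\widetilde\Theta\big(\min\{T,\sqrt{W_kT}\}\big).$$

*On every layered tree, $W_N=\widetilde\Theta(XA)$ under full feedback and $W_N=\widetilde\Theta(XA^2)$ under bandit feedback.*

For the 1-EFCE regret on layered trees with bounded $A$, full feedback therefore saves at most logarithmic factors over bandit feedback. Deep trees can behave differently, as the following examples with binary actions show.

| Tree with $N$ leaves | $W_k$, full feedback | $W_k$, bandit feedback |
|---|---|---|
| Complete binary tree, no observations | $k$ | $\widetilde\Theta(N)$ |
| Path of stop-or-continue decisions | $k$ | $\Theta(kN)$ |
| Path of $N/2$ such decisions, followed by one of $N/4$ binary infosets | $\Theta(kN)$ | $\Theta(kN)$ |

## 5 Linear-swap regret on every tree

The *linear-swap regret* is the Φ-regret against all linear maps from $\Pi$ to itself. Let $\bar w_u$ be the largest number of leaves below $u$ that are consistent with one choice of deterministic transitions. It satisfies the recursion for $w_u$ with sums and maxima exchanged.

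**Theorem 8** (Linear-swap regret). *On every tree and for every $T$, the minimax linear-swap regret under full feedback is*

$$\widetilde\Theta\big(\min\{T,\sqrt{w_\emptyset\bar w_\emptyset T}\}\big).$$

This can be much larger than the 1-EFCE regret. Suppose that the player moves once, at one of $N/4$ binary infosets or at one infoset with $N/2$ actions. Then $W_N=N$, whereas $w_\emptyset\bar w_\emptyset=\Theta(N^2)$. The proof is in Appendix C.

## 6 Conclusion

We determined the minimax regret against $k$ triggers on every game tree, up to logarithmic factors. The Φ-Hedge approach of [1] stays efficient and nearly optimal for all $k$, but its $\sqrt{\|\Pi\|_1T}$ rate does not extend to many triggers.

Three questions remain. Our logarithmic factors do not match. Our bandit lower bound uses an adaptive adversary, and we do not know whether an oblivious one suffices on every tree. Finally, the lower bounds concern regret, and leave open how much faster coordinated players can find an equilibrium.

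## A Proofs for Section 3

### A.1 Proof of Lemma 3

We use heavy paths [22], and consider only nodes with $I(u)$ nonempty. A *chain* is a list $(u_1,\dots,u_r)$ of nodes whose intervals are disjoint, consecutive and increasing, such that the parent of each $u_s$ with $s\ge2$ is an ancestor of $u_1,\dots,u_{s-1}$. We use two operations.

- **Cutting.** Splitting a chain into a prefix and a suffix gives two chains. Their intervals $J^-$ and $J^+$ satisfy (b), with $\mathcal U(J)$ equal to the suffix.
- **Expanding.** Consider a one-element chain $(u)$ with $|I(u)|\ge2$. Follow first children from $u$ down to a marker. List this marker, and then the non-first children of the nodes on this path, from the bottom up and in their order. The result is a chain with the same interval. Each element contains at most $|I(u)|/2$ markers, because first children are heaviest.

Take a chain with $M\ge2$ markers. Choose an element with at most $M/2$ markers on each side, and isolate it with at most two cuts. If it contains more than one marker, expand it and isolate a median element of the new chain in the same way. After at most four levels of cuts, every piece has at most $M/2$ markers.

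Start with the chain consisting of the root, and apply this procedure recursively to each piece. The cuts form $\mathcal H$, and the halving gives (a). ∎

### A.2 Proof of Proposition 4

For $t\le\tau$, consider a play of $\mu^t$ under the steering transitions with index $i_t$, whatever the actual type of the round. Let $a_t$, $f_t$ and $d_t$ be the probabilities that it ends at $z_{i_t}$, at a marker of larger index, and elsewhere. Then $a_t+f_t+d_t=1$ and $a_t\le\mu^t(\sigma_{i_t})$. Let $s^i$ be the steering loss vector with index $i$.

Let $\mathcal F_t$ be generated by all the flags, the learner's random seed, and the coins, drawn transitions and feedback of rounds $1,\dots,t$. Then $\mu^t$ is $\mathcal F_{t-1}$-measurable. For $t\le\tau$ and a modification $\phi$ that depends only on the flags and signs, define

$$G_t(\phi)=\mathbb E\big[\langle\mu^t-\phi\mu^t,\ell^t\rangle\ \big|\ \mathcal F_{t-1},\ t\text{ is a test round}\big].$$

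**Lemma A.1** (Steering rounds). *There are modifications $\phi_1,\phi_2$, with at most $K$ triggers and depending only on the flags, such that*

$$\mathbb E\sum_{t\le\tau}\langle\mu^t-\phi_1\mu^t,s^{i_t}\rangle\ge\beta\,\mathbb E\sum_{t\le\tau}\Big(d_t-\frac14\Big),\qquad \mathbb E\sum_{t\le\tau}\langle\mu^t-\phi_2\mu^t,s^{i_t}\rangle\ge\frac{\beta q}{4D}\,\mathbb E\sum_{t\le\tau}f_t.$$

**Lemma A.2** (Test rounds). *If $\phi$ depends only on the flags, then $G_t(\phi)\ge-2\Delta\kappa$. Under the hypothesis of Proposition 4, there is also a modification $\phi_3$, with $K$ triggers and depending only on the signs, such that*

$$\mathbb E\sum_{t\le\tau}G_t(\phi_3)\ge\Delta\,\mathbb E\sum_{t\le\tau}\Big(\frac{a_t}2-\frac1{16}-4\kappa\Big).$$

Put $\bar a=\mathbb E[\sum_{t\le\tau}a_t]/\mathbb E[\tau]$, and define $\bar f$ and $\bar d$ in the same way. The coin of round $t$ is independent of the past, the flags and the signs. Also, $\phi_3$ loses at most $\beta$ in a steering round. Evaluating the regret at $\phi_1$, $\phi_2$ and $\phi_3$ therefore gives

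$$\frac{2\,\mathbb E[\mathrm{Reg}^k(T)]}{\mathbb E[\tau]}\ge\max\Big\{\beta\Big(\bar d-\frac14\Big)-2\Delta\kappa,\ \ \frac{\beta q\bar f}{4D}-2\Delta\kappa,\ \ \Delta\Big(\frac{\bar a}2-\frac1{16}-4\kappa\Big)-\beta\Big\}.$$

Since $\bar a+\bar f+\bar d=1$, one of the following holds.

- $\bar d\ge3/8$, and the first term is at least $\Delta(1/128-2\kappa)$.
- $\bar f\ge1/8$, and the second term is at least $\Delta q/(512D)-2\Delta\kappa=2\Delta\kappa$.
- $\bar a\ge1/2$, and the third term is at least $\Delta(1/8-4\kappa)$.

As $\kappa\le1/8192$, each of these bounds is at least $2\Delta\kappa$. ∎

### A.3 Proof of Lemma A.1

For $j\in I(x)$, let $\pi^{x,j}\in\mathcal V^x$ be a policy that, at each infoset, moves toward the largest marker of index at most $j$ below it, whenever there is one.

*Claim: if $i\le j$, then $\pi^{x,j}$, started at $x$ under the steering transitions with index $i$, ends at a marker with index in $[i,j]$.* Indeed, $I(x)$ meets $[i,j]$. Both the transitions and the policy preserve the property that the interval of the current node meets $[i,j]$.

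**The first modification.** Let $\phi_1$ trigger at the root and play $\pi^{\emptyset,K}$. By the claim, its steering loss is at most $\beta/4$. The learner's steering loss is at least $\beta d_t$. This gives the first inequality.

**The second modification.** Call a flagged vertex $J$ *exposed* if it is not contained in the right part of any flagged vertex. The right parts of the exposed vertices are pairwise disjoint.

For each exposed $J$ and each $u\in\mathcal U(J)$ that is a sequence, let $\phi_2$ trigger at $u$ and play $\pi^{x_u,j}$ with $j=\max J^-$. This policy is defined by Lemma 3(b). The intervals $I(u)$ are nonempty and disjoint, so these triggers form an antichain of size at most $K$.

Fix a kept index $i$. Consider a play under its steering transitions that passes through such a trigger $u\in\mathcal U(J)$. Since $i\notin J^+$, there are two cases.

- If $i>\max J^+$, the original play has the largest possible loss $\beta$.
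- If $i\le j$, the modified play has loss at most $\beta h(i,j)/(4D)$, by the claim and because $h(i,\cdot)$ is nondecreasing. The original play has loss at least $\beta h(i,j+1)/(4D)$.

So the modification never increases the loss. If $i\in J^-$, then $h(i,j+1)\ge h(i,j)+1$, and it saves at least $\beta/(4D)$.

Now suppose that $J$ is flagged and that the kept index $i$ lies in $J^-$. Then $J$ is exposed. A play ending at a marker of $J^+$ passes through some $u\in\mathcal U(J)$. This node is not an infoset, because the transition at its parent would then lead toward $z_i$ and away from $u$. Hence $u$ is a trigger of $\phi_2$.

If $t\le\tau$ and $i_t\in J^-$, let $f_{t,J}$ be the probability that the steering play of $\mu^t$ ends at a marker of $J^+$. Otherwise let $f_{t,J}=0$. For $t\le\tau$ we have $\sum_Jf_{t,J}=f_t$, and we have shown that

$$\langle\mu^t-\phi_2\mu^t,s^{i_t}\rangle\ge\frac\beta{4D}\sum_J\mathbf 1\{J\text{ is flagged}\}\,f_{t,J}.$$

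The flag of $J$ affects nothing until all phases with index at most $\max J^-$ are over. It is therefore independent of $f_{t,J}$. Summing over $t$ and taking expectations gives the second inequality. ∎

### A.4 Proof of Lemma A.2

**Posterior of the signs.** The likelihood of the history depends on the signs only through one Bernoulli factor for each sample of an active leaf. Given $\mathcal F_{t-1}$, the signs are therefore independent, with

$$\mathbb E[\theta_{i,z}\mid\mathcal F_{t-1}]=\tanh\big(\chi_{i,z}\operatorname{artanh}(2\Delta)\big).$$

By subadditivity of $\tanh$ on $[0,\infty)$, for an active leaf this is at most $2\Delta|\chi_{i,z}|\le2\Delta(m-1)\le\kappa$ in absolute value.

Fix $t\le\tau$ and write $i=i_t$. Let $\psi(z)=\theta_{i,z}$ for active $z\in U_i$, and $\psi(z)=0$ for all other leaves. Thus $|\mathbb E[\psi(z)\mid\mathcal F_{t-1}]|\le\kappa$ for every $z$.

Let $p_i(z)$ be the probability that $z$ is consistent with the drawn test transitions. Given the past and the signs, the mean test loss vector is $p_i(z)(1/2-\Delta\psi(z))$. Since $\sum_z\mu(z)p_i(z)=1$ on $\Pi$,

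$$G_t(\phi)=\Delta\,\mathbb E\Big[\sum_z(\phi\mu^t-\mu^t)(z)\,p_i(z)\,\psi(z)\ \Big|\ \mathcal F_{t-1}\Big]. \tag{3}$$

If $\phi$ is $\mathcal F_{t-1}$-measurable, this is at least $-2\Delta\kappa$.

**The third modification.** For each $i$, define a randomized policy $v_i\in\Pi^{x_{\sigma_i}}$ as follows. At an infoset $x'$ with $n_{x'}>0$, draw action $a$ with probability $n_{x'a}/n_{x'}$. Play it, unless $x'a$ is a leaf of $U_i$ with negative sign. In that case, switch to a fixed policy in $\mathcal V^{x'}$ whose first action is not $a$. At infosets with $n_{x'}=0$, play fixed actions.

Let $\phi_3$ have triggers $\sigma_1,\dots,\sigma_K$ and continuations $v_1,\dots,v_K$. The only property of $\phi_3$ that we use is that, for each $i$,

$$\phi_3\mu=\mu(\sigma_i)v_i+r,\quad\text{where }r\ge0\text{ depends only on }\mu\text{ and }(v_j)_{j\ne i}. \tag{4}$$

For $\mu=\mu^t$ and $i=i_t$, the vector $r$ is conditionally independent of $\psi$, and $\sum_zr(z)p_i(z)\le1$. So the terms $r$ and $-\mu^t$ contribute at least $-2\Delta\kappa$ to (3).

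To bound the remaining term, run $v_i$ under the test transitions. Let $\mathbf z$ be the hot leaf selected before any switch, and let $\mathbf z'\ne\mathbf z$ be the leaf that a switch would reach. The probabilities telescope, so $\mathbf z$ is uniform on $U_i$. The pair $(\mathbf z,\mathbf z')$ is independent of the signs and the past. If $\rho_t$ is the fraction of $U_i$ that is inactive before round $t$, then

$$\begin{aligned}\mathbb E\Big[\sum_zv_i(z)p_i(z)\psi(z)\,\Big|\,\mathcal F_{t-1}\Big]&=\mathbb E\big[\mathbf 1\{\theta_{i,\mathbf z}=1\}\psi(\mathbf z)+\mathbf 1\{\theta_{i,\mathbf z}=-1\}\psi(\mathbf z')\,\big|\,\mathcal F_{t-1}\big]\\&\ge\frac{(1-\kappa)(1-\rho_t)}2-\kappa .\end{aligned}$$

Using $a_t\le\mu^t(\sigma_i)\le1$, we obtain

$$G_t(\phi_3)\ge\Delta\Big(\frac{a_t}2-\frac{\rho_t}2-4\kappa\Big).$$

**Few leaves switch off.** Given the past, the identity of the sampled leaf is independent of the signs. When an active leaf $z$ is sampled, the expected increase of $\chi_{i,z}^2$ is

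$$1+4\Delta\,\chi_{i,z}\,\mathbb E[\theta_{i,z}\mid\mathcal F_{t-1}]\le1+2\kappa^2\le2.$$

At most one counter moves per round, and at most $n-1$ rounds of the phase precede round $t$. Each inactive leaf has $\chi_{i,z}^2=m^2$, and $m>\kappa/(2\Delta)$. Hence

$$\mathbb E[\rho_t\mid\text{flags}]\le\frac{2(n-1)}{cm^2}\le\frac{8\Delta^2(n-1)}{c\kappa^2}\le\frac18.$$

Since the flags determine $\tau$, summing over $t\le\tau$ completes the proof. ∎

### A.5 Proof of Theorem 1

Take a trigger set attaining $W_k$, and sort its weights as $c_1\ge c_2\ge\cdots$. Since $\sum_{j\le k}1/j\le1+\log k$, some index $K_0$ satisfies

$$K_0c_{K_0}\ge\frac{W_k}{1+\log k}.$$

Use the $K=\min\{K_0,T\}$ heaviest triggers, with $c=c_{K_0}$, $n=\lfloor T/K\rfloor$ and $q=1/(2D)$. Then $\kappa=\Omega(1/\log^2(2k))$. Each index is kept with probability at least $1-qD=1/2$, so $\mathbb E[\tau]\ge nK/2\ge T/4$.

If $n=1$, take $\Delta=1/4$. Otherwise $K=K_0$, and we take $\Delta=\min\{1/4,(\kappa/8)\sqrt{cK/T}\}$. In both cases Proposition 4 applies and gives

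$$\mathbb E[\mathrm{Reg}^k(T)]\ge\min\Big\{\frac{\kappa T}{16},\ \frac{\kappa^2}{32}\sqrt{\frac{W_kT}{1+\log k}}\Big\}.$$

Under full feedback no part of the construction depends on the learner, so the adversary is oblivious. ∎

### A.6 Proof of Theorem 2

Use any $K=T^2$ leaves as triggers, with $c=n=1$, $\Delta=1/4$ and $q=1-2^{-1/8}$. Then $\kappa=\Omega(1/\log(2T))$. By Proposition 4, it suffices to show that $\mathbb E[\tau]=\Omega(T)$.

Let $P_i$ be the probability that $i$ is kept. Lemma 3(a) gives $P_i\ge K^{-1/2}$. Put

$$Y=\frac1K\sum_i\frac{\mathbf 1\{i\text{ is kept}\}}{P_i}.$$

Then $\mathbb E[Y]=1$ and $Z\ge\sqrt K\,Y=TY$.

If the lowest vertex containing $i$ and $j$ has depth $d$, then at most $d$ flags affect both indices. So both are kept with probability at most $2^{d/8}P_iP_j$. By Lemma 3(a), the fraction of such pairs is at most $2^{-\lfloor d/4\rfloor}$. Therefore

$$\mathbb E[Y^2]\le2\sum_{d\ge0}2^{-d/8}<25.$$

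The Paley–Zygmund inequality gives $\Pr(Y\ge1/2)\ge1/100$, and so $\mathbb E[\tau]\ge T/200$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 5

A pair $(S,v)$ is determined by the set $\{(\sigma,z):\sigma\in S,\ v_\sigma(z)=1\}\subseteq\Sigma\times\mathcal Z$, which has at most $W_k$ elements. Hence $|\Phi_0^k|\le(|\Sigma|N+1)^{W_k}\le(2N^2)^{W_k}$, and (1) gives the regret bound.

For the implementation, write

$$e^{F(M)}=e^{-\operatorname{tr}M}\sum_{|S|\le k}\ \prod_{\sigma\in S}B_\sigma,\qquad B_\sigma=e^{\langle E_{\succeq\sigma},M\rangle}\sum_{v\in\mathcal V^{x_\sigma}}e^{-\langle ve_\sigma^\top,M\rangle}.$$

As in [1], each $B_\sigma$ takes $O(N)$ operations, by summing over actions and multiplying over child infosets. Define polynomials from the leaves upward by

$$Q_\sigma(s)=B_\sigma s+\prod_{x\in\mathcal C(\sigma)}\prod_aQ_{xa}(s),$$

where an empty product equals $1$. An antichain in the subtree at $\sigma$ is either $\{\sigma\}$ or a union of antichains in the subtrees at the sequences $xa$. So $Q_\emptyset(s)=\sum_Ss^{|S|}\prod_{\sigma\in S}B_\sigma$, and we sum its coefficients up to degree $k$.

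Since $\deg Q_\sigma\le N_\sigma$, the cost of each polynomial multiplication can be charged to the pairs of leaves that it joins. The total cost is $O(N^2)$. Reverse-mode differentiation computes $\nabla F$, and hence $\phi^t$, at the same order of cost. ∎

### B.2 Proof of Theorem 6

If $T\le W_k$ the bound is trivial, so let $\eta=\sqrt{W_k/T}\le1$. We write $\mathbb E_t$ for expectation given the past and the choices of both sides in round $t$.

**Lemma B.1** (Total bonus). *We have $\sum_zp^t(z)b^t(z)\le B:=2(1+\log_2N)$.*

*Proof.* For any node $u$, let $\mu^\star(u)$ and $\mu^t(u)$ be the products of the action probabilities on the path to $u$. Then $\mu^\star(u)\ge1/N$. For each integer $0\le j\le\log_2N$, let $\pi_j\in\Pi$ follow $\mu^t$ until it first reaches a node with $\mu^\star(u)\le2^{-j}$, and follow $\mu^\star$ afterward.

Given $x=x_\sigma\preceq z$, choose $j$ with $2^{-j-1}<\mu^\star(x)\le2^{-j}$. On the path to $z$, the policy $\pi_j$ switches at a node $u\preceq x$ with $\mu^\star(u)<2\mu^\star(x)$. Thus

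$$\pi_j(z)=\mu^t(u)\frac{\mu^\star(z)}{\mu^\star(u)}\ge\frac12\,\mu^t(\sigma)\mu^\star_x(z).$$

Hence $b^t\le2\sum_j\pi_j$, and each $\pi_j$ satisfies $\sum_zp^t(z)\pi_j(z)=1$. ∎

**Lemma B.2** (Implicit exploration, after [21]). *Let $\alpha^t(z)\in[0,\eta b^t(z)]$ be determined before the play of round $t$. With probability at least $1-e^{-\iota}$, we have $\sum_t\langle\alpha^t,\hat\ell^t-\ell^t\rangle\le\iota$.*

*Proof.* Put $u=\alpha^t(z^t)\zeta^t/\mu^t(z^t)$. Then $\langle\alpha^t,\hat\ell^t\rangle\le u/(1+u)\le\log(1+u)$. Also $\mathbb E_t[1+u]\le\exp\langle\alpha^t,\ell^t\rangle$. So the exponentials of the partial sums form a supermartingale, and Markov's inequality applies. ∎

**Regret decomposition.** Fix $(S,v)$ indexing an element of $\Phi_0^k$. Let $y\in\mathcal Y$ be the corresponding $0/1$ array, with $\lambda_\sigma=\mathbf 1\{\sigma\in S\}$. Let $V_S^t=\zeta^t\sum_{\sigma\in S}\mathbf 1\{\sigma\preceq z^t\}$, which lies in $[0,1]$. By (2), the regret against $\phi_{S,v}$ equals

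$$\underbrace{-\sum_t\langle g^t,y\rangle}_{\rm I}+\underbrace{\sum_t\big(\mathbb E_t[V^t_S]-V^t_S\big)}_{\rm II}+\underbrace{\sum_{\sigma\in S}\sum_zv_\sigma(z)\sum_t\mu^t(\sigma)\big(\hat\ell^t(z)-\ell^t(z)\big)}_{\rm III}.$$

**Bound on I.** The fixed point equation at a leaf $z$ reads

$$\sum_\sigma\mu^t(\sigma)y^t_\sigma(z)=\Lambda^t(z)\mu^t(z)\le\mu^t(z). \tag{5}$$

Let $\xi^t=b^t(z^t)\hat\ell^t(z^t)$. By (2) and (5),

$$\langle g^t,y^t\rangle=\Lambda^t(z^t)\big(\mu^t(z^t)\hat\ell^t(z^t)-\zeta^t\big)\ge-\eta\xi^t.$$

Each $g^t_\sigma(z)$ is a difference of two nonnegative numbers, so its square is at most the sum of their squares. The definition of $b^t$, together with (2) and (5), gives

$$\sum_{\sigma,z}\mu^\star_{x_\sigma}(z)\,y^t_\sigma(z)\,g^t_\sigma(z)^2\le b^t(z^t)\mu^t(z^t)\hat\ell^t(z^t)^2+\Lambda^t(z^t)\le\xi^t+1.$$

The iterates are strictly positive, since $\mathcal Y$ contains a strictly positive point. The three-point identity and the Pythagorean inequality for Bregman projections give

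$$\eta\langle g^t,y^t-y\rangle\le\mathrm{KL}^\star(y\|y^t)-\mathrm{KL}^\star(y\|y^{t+1})+\mathrm{KL}^\star(y^t\|\tilde y^{t+1}).$$

We have $g^t_\sigma(z)\ge-1$, and $e^{-u}-1+u\le u^2$ for $u\ge-1$. So the last term is at most $\eta^2(\xi^t+1)$.

There are at most $2N^2$ coordinates, each with weight $1/\mu^\star_{x_\sigma}(z)\le N$. By (2),

$$\mathrm{KL}^\star(y\|y^1)\le\mathrm{KL}^\star(y\|\tilde y^1)\le W_k\big(\log(2N^3)-1\big)+1\le W_k\log(2N^3).$$

Summing over $t$, we obtain

$${\rm I}\le\frac{W_k\log(2N^3)}\eta+\eta T+2\eta\sum_t\xi^t.$$

**Concentration.** Apply Lemma B.2 with $\alpha^t=\eta b^t$. Apply it also with $\alpha^t=\eta\mu^t(\sigma)\mu^\star_{x_\sigma}(z)e_z$, for each pair $(\sigma,z)$. These are at most $2N^2$ events, so all of them hold with probability at least $1-\delta/2$. Lemma B.1 and (2) then give, for all $(S,v)$,

$$\sum_t\xi^t\le BT+\frac\iota\eta,\qquad{\rm III}\le\frac{W_k\iota}\eta.$$

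Each trigger set under consideration has at most $W_k$ elements, so there are at most $(2N)^{W_k}$ of them. By the Azuma–Hoeffding inequality and a union bound, ${\rm II}\le\sqrt{2TW_k\iota}$ for all of them with probability at least $1-\delta/2$. Altogether,

$$\mathrm{Reg}^k(T)\le\sqrt{W_kT}\,\big(\log(2N^3)+1+2B+\iota+\sqrt{2\iota}\big)+2\iota\le9\iota\sqrt{W_kT}.\qquad∎$$

### B.3 Proof of Corollary 7

Algorithm 1 does not depend on $\delta$, so integrating the tail in Theorem 6 gives expected regret $O(\sqrt{W_kT}\log N)$. Together with Theorems 1 and 5 and the trivial bound $T$, this proves the first claim.

In a layered tree with $X_h$ infosets in layer $h$, we have $X_{h+1}\ge AX_h$ and $N=AX_H$. Hence $XA/2\le N\le XA$ and $H\le\log_2N$. Over the infosets of any one layer, $\sum_xw_x\le X_H$ and $\sum_xN_x=N$, and each infoset carries $A$ triggers. Summing over the layers bounds $W_N$ from above, and taking $S=\mathcal Z$ bounds it from below. We get $N\le W_N\le HN$ under full feedback, and $AN\le W_N\le HAN$ under bandit feedback. ∎

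## C Proof of Theorem 8

**Upper bound.** In an *untimed communication deviation*, the player keeps a pointer $\tilde\sigma$, initially $\emptyset$. Before acting at an infoset, it may repeatedly choose $\tilde x\in\mathcal C(\tilde\sigma)$, learn the action $\tilde a$ recommended at $\tilde x$, and move the pointer to $\tilde x\tilde a$. Zhang, Farina and Sandholm [19] proved that the linear maps from $\Pi$ to itself are exactly the maps induced by mixtures of deterministic deviations of this kind.

Fix a deterministic deviation. We claim that from a real node $u$ with pointer $\tilde\sigma$, it has at most $w_u\bar w_{\tilde\sigma}$ complete runs, counted over all transitions and all answers. We argue by backward induction.

- At a leaf there is one run.
- At any other sequence $u$, there are at most $\sum_{x\in\mathcal C(u)}w_x\bar w_{\tilde\sigma}=w_u\bar w_{\tilde\sigma}$ runs.
- If the player takes action $a$ at the infoset $u$, there are at most $w_{ua}\bar w_{\tilde\sigma}\le w_u\bar w_{\tilde\sigma}$ runs.
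- If it queries $\tilde x$, there are at most $w_u\sum_{\tilde a}\bar w_{\tilde x\tilde a}=w_u\bar w_{\tilde x}\le w_u\bar w_{\tilde\sigma}$ runs.

For the induced map $\phi$, the value $(\phi\mu)(z)$ is the sum of $\mu(\tilde\sigma)$ over the runs ending at the leaf $z$, where $\tilde\sigma$ is the final pointer of the run. A policy is determined by its values at the leaves. So $\phi$ is determined on $\Pi$ by a multiset of at most $w_\emptyset\bar w_\emptyset$ pairs $(z,\tilde\sigma)$, and there are at most $(2N^2)^{w_\emptyset\bar w_\emptyset}$ such maps. By (1), Φ-Hedge on these maps has linear-swap regret at most $\sqrt{2w_\emptyset\bar w_\emptyset T\log(2N^2)}$.

**Lower bound.** Choose $K=\min\{\bar w_\emptyset,T\}$ leaves that are consistent with one choice of deterministic transitions, and put $\sigma_i=z_i$. Then $\sum_i\mu(z_i)\le1$ on $\Pi$.

Run the construction of Section 3.2, but build every test round at $x=\emptyset$, with $c=w_\emptyset$ hot leaves. The policies $v_i$ of Appendix A.4 now belong to $\Pi$. For a fixed $v_0\in\Pi$, define

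$$\phi_3\mu=\sum_{i=1}^K\mu(z_i)v_i+\Big(\mu(\emptyset)-\sum_{i=1}^K\mu(z_i)\Big)v_0.$$

This is a linear map from $\Pi$ to itself, and it satisfies (4). The maps $\phi_1$ and $\phi_2$ are linear and unchanged. Hence the proof of Proposition 4 applies to the linear-swap regret. The parameter choices of Appendix A.5, with $K_0=\bar w_\emptyset$, give expected regret

$$\Omega\left(\min\left\{\frac T{\log^2(2\bar w_\emptyset)},\ \frac{\sqrt{w_\emptyset\bar w_\emptyset T}}{\log^4(2\bar w_\emptyset)}\right\}\right).\qquad∎$$
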